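# Wireless Networked Control with Costly Actuation: When Coding Beats Every Linear Policy over a Gaussian Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a scalar unstable plant with Gaussian disturbances, controlled over a real Gaussian channel under an average power limit. The controller observes the state, but neither the channel output nor the applied action. The cost charges for the state and for the actuation energy. We measure the excess over the cost of a perfect link, and compare it with the classical optimum that assumes channel feedback. For every fixed plant and energy weight, a zero-delay nonlinear policy attains this benchmark asymptotically at high SNR. Linear policies, with arbitrary memory and time variation, miss it by an explicit factor that exceeds one whenever energy has positive weight. At every SNR that permits stabilization, nonlinear policies come within a universal constant factor of the benchmark. The loss of the best linear policy is unbounded over the parameter range, and we determine its leading term uniformly.

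**Index Terms:** Wireless networked control system, coding-free transmission, actuation energy, nonclassical information pattern, joint source-channel coding.

## I. Introduction

### A. Motivation

Liu, Popovski, Li and Vucetic [1] proposed coding-free control for wireless networked control systems (WNCSs). The controller transmits a multiple of the plant state, and the actuator applies a multiple of what it receives. They asked whether this method or a coding-based one controls better, and they left the inclusion of actuation energy in the cost as future work.

On a Gaussian channel, these two questions are closely tied. If actuation is free, the actuator cancels everything it knows about the state. What remains is entirely new to it, and transmitting the state is optimal. If actuation is costly, the actuator leaves part of its estimate in the plant. The controller should subtract this part before transmitting, but the part depends on channel noise that the controller has not seen. *Is linear transmission still optimal, and how much does the missing channel feedback cost?*

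### B. Related Work

*Linear control over Gaussian channels.* When the transmitter knows the past channel outputs, linear policies are optimal for scalar linear-quadratic-Gaussian control [2], [3]; see also [4]. Without an energy penalty, the same holds with no channel feedback [5]. The SNR needed for stabilization is given in [6]. Johannesson, Rantzer and Bernhardsson [7] optimized time-invariant linear filters without channel feedback, and the filters in Section III-A are instances of their factorization. To our knowledge, optimality among all policies has remained open for the present problem.

*Nonlinear policies.* Nonlinear policies can win when agents hold different information [8], even by an unbounded factor [9]. Constant-factor solutions are known for Witsenhausen's problem [10] and for a two-controller problem [11]. Our staircase policy combines differential quantization with hybrid digital-analog transmission [12], and resembles the sloped staircases of [13]. Modulo-based matching of colored sources appears in [14]. Signalling back through the plant is taken from Sahai and Mitter [15], and our trellis analysis adapts the union bound of [16]. The logarithm in our linear converse is related to that of triangular truncation [17].

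### C. Contributions

All results concern scalar unstable plants and real Gaussian channels with known gains.

- We determine the high-SNR excess cost exactly, both over linear policies and over all policies (Theorems 1 and 2). Linear control is optimal at every stabilizing SNR if and only if actuation is free.
- We prove that channel feedback reduces the excess cost by at most a universal constant factor (Theorem 3). The constant is not optimized. This extends to any number of plants on independent channels sharing a power budget (Theorem 4).
- We determine the loss of linear policies uniformly in all parameters (Theorem 1). It grows as a squared logarithm, and it can be unbounded even in total cost.

Section II sets up the problem. Sections III and IV treat linear and coding-based control of one plant, Section V treats several plants, and Section VI evaluates the bounds.

## II. System Model

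### A. Communication Channel and Control Action

We use the slow-fading model of [1]:
$$x(t+1)=Ax(t)+u(t)+w(t),\qquad r(t)=Hv(t)+z(t),$$
where $|A|>1$ and $H>0$ are known. The variables $x(0),w(t)\sim\mathcal N(0,\sigma_w^2)$ and $z(t)\sim\mathcal N(0,\sigma_z^2)$ are independent.

A *policy* specifies $v(t)$ as a measurable function of $x(0),\dots,x(t)$, and $u(t)$ as a measurable function of $r(0),\dots,r(t)$. For any signal $s$, write
$$\|s\|^2=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathsf E\,s(t)^2.$$
The power constraint is $\|v\|^2\le \mathsf P_0$. A policy is *linear* if all its maps are linear, with arbitrary memory and time variation. Independent additive dither cannot help a linear policy, since it only adds to every second moment.

By scaling, we take $H=\sigma_w=\sigma_z=1$ and power limit $\gamma=H^2\mathsf P_0/\sigma_z^2$. Costs are then in units of $\sigma_w^2$. Alternating the sign of the state replaces $A$ by $a=|A|$. We put
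$$\alpha=a^2-1,\qquad \Delta=\gamma-\alpha,\qquad \delta=\Delta/\alpha,$$
and assume $\Delta>0$, which is the stabilizability condition.

### B. Plant Under Control and Performance Metrics

For an energy weight $\rho\ge0$, the cost is
$$J=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathsf E\big[x(t)^2+\rho u(t)^2\big].$$
Let $J^\star$ and $J_{\rm lin}$ be its infima over all policies and over linear policies.

Let $S$ be the positive root of $S^2-(1+\alpha\rho)S-\rho=0$, and set
$$L=\frac{aS}{S+\rho},\qquad p=a-L,\qquad \Theta=(S+\rho)L^2=1+\alpha S.$$
With a perfect link, the optimal action is $-Lx(t)$, the cost is $S$, and the closed-loop pole is $p$. Since $S>\alpha\rho$, we have $0\le p<1/a$. Also, $p=0$ exactly when $\rho=0$.

The *excess costs* are
$$E^\star=J^\star-S,\qquad E_{\rm lin}=J_{\rm lin}-S,\qquad E_{\rm fb}=\Theta/\Delta.$$
The last is the optimum with noiseless channel feedback [2], [3].

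Our results involve the quantities
$$\ell=1-p,\quad N=\frac{\min(1,\Delta)}{\ell},\quad \varepsilon=\max(\alpha,\delta),\quad \omega=\frac{\alpha}{aL}\in(0,1),$$
$$\Gamma=\ln_+N+\omega\ln_+(1/\varepsilon),$$
where $\ln_+=\max(\ln,0)$. Because $a<1/p$,
$$N\ge2\ \Longrightarrow\ \ell\le\tfrac12,\quad L\le3\ell,\quad \alpha\le6\ell,\quad \delta\ge N/6.\tag{1}$$
We also use
$$\mathcal K(p)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\theta}{|e^{i\theta}-p|}=\sum_{j\ge0}\binom{2j}{j}^2\Big(\frac p4\Big)^{2j}=\frac1\pi\ln\frac1{1-p}+O(1).\tag{2}$$
This is $2/\pi$ times the complete elliptic integral of the first kind with modulus $p$. All constants in $O(\cdot)$ are absolute.

### C. Reduction to a Tracking Problem

Define $\hat x=-u/L$, $\eta=u+Lx=L(x-\hat x)$ and $D=\|x-\hat x\|^2$. Then
$$x(t+1)=px(t)+\eta(t)+w(t).\tag{3}$$
In particular, if $D<\infty$, then $\mathsf E\,x(T)^2$ grows at most linearly in $T$.

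Completing the square gives
$$\sum_{t<T}\mathsf E[x^2+\rho u^2]=TS+S\,\mathsf E[x(0)^2-x(T)^2]+\Theta\sum_{t<T}\mathsf E(x-\hat x)^2.$$
Hence $J\le S+\Theta D$. Conversely, let $J<\infty$ and $\vartheta>0$. For large $T$, the window $[T,(1+\vartheta)T]$ contains a time at which $\mathsf E\,x^2$ is bounded independently of $T$. Evaluating the identity there gives $J\ge S+\Theta D/(1+\vartheta)$.

Next, suppose $D<\infty$. Let $\nu_t^-$ and $\nu_t$ be the conditional entropy powers of $x(t)$ given the outputs up to times $t-1$ and $t$. The Gaussian capacity bound and the conditional entropy power inequality give
$$\nu_t\ge\frac{\nu_t^-}{1+\mathsf E\,v(t)^2},\qquad \nu_{t+1}^-\ge a^2\nu_t+1,\qquad \nu_0^-=1.$$
Therefore
$$\sum_{t<T}\ln\big(1+\mathsf E\,v(t)^2\big)\ge\sum_{t<T-1}\ln(a^2+1/\nu_t)-\ln\nu_{T-1}.$$
Since $\nu_t\le\mathsf E(x(t)-\hat x(t))^2$, Jensen's inequality yields $1+\gamma\ge a^2+1/D$. This recovers the classical bound.

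**Proposition 1.** Every policy satisfies $J=S+\Theta D$ and $D\ge1/\Delta$. Its excess cost is thus $\Delta D$ times $E_{\rm fb}$.

The tracking problem depends only on $(a,p,\gamma)$, and it keeps its form under sampling. Fix $m\ge1$ and let $\kappa=\sum_{k<m}a^{2k}$. Transmit only at times $jm$, put $X_j=x(jm)/\sqrt\kappa$, and use
$$\hat x(jm+k)=\sqrt\kappa\,p^k\hat X_j,\qquad 0\le k<m.$$
Within a block, each step multiplies $x-\hat x$ by $a$ and adds $w(t)$. It follows that
$$X_{j+1}=a^mX_j-(a^m-p^m)\hat X_j+W_j,$$
with independent standard normal $W_j$. This is the tracking problem with
$$a'=a^m,\quad p'=p^m,\quad \gamma'=m\gamma,\quad \alpha'=\kappa\alpha,\quad \Delta'=m\gamma-\kappa\alpha.$$
Its initial variance is at most one, which is all our constructions require. Averaging the error over a block shows that a sampled policy with distortion $D'$ achieves
$$\Delta D\le\Big(\frac\kappa m\Big)^2m\Delta\,D'+\kappa\Delta\,\mathbf 1_{\{m>1\}}.\tag{4}$$
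Sampling preserves linearity.

For $0<\tau<\delta$, let $m(\tau)$ be the largest $m$ with $a^{2(m-1)}\le1+\tau$. This choice gives
$$\begin{gathered}m\le\kappa\le(1+\tau)m,\qquad \max(\alpha,\tau)\le\alpha'\le(1+\alpha)(1+\tau)-1,\\ (1-\tau/\delta)m\Delta\le\Delta'\le m\Delta\le\kappa\Delta=\alpha'\delta.\end{gathered}\tag{5}$$

## III. Single-Plant Case with Linear Control: Analysis and Optimization

### A. Linear Designs

Let $\zeta$ be the forward shift and $C=(1-p\zeta^{-1})^{1/2}$. Both $C$ and $C^{-1}$ are causal and stable. For $0\le q<1$ and $k>0$, take $v=kCx$ and $u=-(a-q)k^{-1}C^{-1}r$. Up to a decaying transient,
$$v=\frac{kCw-(a-q)z}{\zeta-q},\qquad \eta=\frac{(q-p)w-(a-q)k^{-1}(\zeta-p)C^{-1}z}{\zeta-q}.$$
Let $I_q$ be the mean of $|\zeta-p|/|\zeta-q|^2$ on the unit circle. Parseval's identity gives
$$\|v\|^2=\alpha+\frac{(1-aq)^2}{1-q^2}+k^2I_q,\qquad L^2D=\frac{(q-p)^2}{1-q^2}+\frac{(a-q)^2I_q}{k^2}.$$
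Choose $k$ to use all the power. For $q=p$, the bound $0\le1-ap\le\ell$ gives
$$D\le\frac{\mathcal K(p)^2}{\Delta-\ell}\qquad\text{if }\Delta>\ell.\tag{6}$$
For $q=1/a$, the triangle inequality gives $I_q\le\mathcal K(1/a)+a(1-ap)/\alpha$. Since $1-ap\le L$,
$$\Delta D\le\delta+\big(1+\omega\mathcal K(1/a)\big)^2.\tag{7}$$
We now apply these designs after sampling.

*1) Large margin, $\delta\ge8$.* Take $m=\lceil4/\Delta\rceil$. Then $\kappa/m\le e^{4/\delta}$, and the last term of (4) is $O(1)$. From $1-p'\le\min(1,m\ell)$ we get
$$\Delta'-(1-p')\ge m\Delta\Big[1-\frac{e^{4/\delta}-1}{\delta}-\min\Big(\frac14,\frac\ell\Delta\Big)\Big].$$
The bracket is at least $1/2$. By (1), both it and $\kappa/m$ are $1+O(1/N)$ when $N\ge2$.

Also, $m\ell\ge1/N$, so $1-p'\ge\frac12\min(1,1/N)$. Hence $\mathcal K(p')\le\pi^{-1}\ln_+N+O(1)$, and (4) and (6) yield
$$\sqrt{\Delta D}\le\pi^{-1}\ln_+N+O(1).\tag{8}$$

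*2) Small margin, $\delta<8$.* Put $\chi=2+\ln_+(1/\varepsilon)$, $\tau=\min(\delta,1)/\chi$ and $m=m(\tau)$. By (5),
$$(\kappa/m)^2\,m\Delta/\Delta'=1+O(1/\chi),\qquad \delta'<8,\qquad \alpha'\ge\min(\varepsilon,1)/\chi.$$
If $m>1$, then $\alpha\le\tau\le1/2$, so the last term of (4) is $O(1)$. By (2),
$$\mathcal K(1/a')\le\pi^{-1}\big(\ln_+(1/\varepsilon)+\ln\chi\big)+O(1).$$
For $0\le y<1$, Bernoulli's inequality gives $(1-y^m)^{-1}\le1+[m(1-y)]^{-1}$. Consequently,
$$\omega'=\frac{1-a^{-2m}}{1-(p/a)^m}\le\omega+(1-a'^{-2}).$$
Now $(1-a'^{-2})\mathcal K(1/a')=O(1)$, and concavity gives $\omega\ln\chi\le\ln(1+\omega(\chi-1))\le\ln(2+\Gamma)$. From (4) and (7),
$$\sqrt{\Delta D}\le\pi^{-1}\omega\ln_+(1/\varepsilon)+O(\ln(2+\Gamma)).\tag{9}$$

### B. Limits of All Linear Policies

Fix a linear policy with $D<\infty$, and put $Z=\sqrt{\Delta D}\ge1$. Stack each signal over $t=0,\dots,n-1$. For an $n\times n$ matrix, let $|X|_2^2=\operatorname{tr}(XX^\top)/n$, and let $|X|_1$ be the mean of its singular values. Then $|XY|_1\le|X|_2|Y|_2$. Terms $o(1)$ and $o(n)$ refer to $n\to\infty$.

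*1) Two identities.* We can write $v=B(u+w)+bx(0)$ and $u=G(v+z)$, where $B$ is strictly lower triangular and $G$ is lower triangular. The closed-loop maps $z\mapsto v$ and $w\mapsto u$ are the strictly lower triangular matrices
$$T_v=(I-BG)^{-1}-I,\qquad T_u=(I-GB)^{-1}-I.$$
The maps $w\mapsto v$ and $z\mapsto u$ are
$$V=(I+T_v)B=B(I+T_u),\qquad U=G(I+T_v)=(I+T_u)G.$$
Multiplying gives
$$VU=(I+T_v)T_v,\qquad UV=(I+T_u)T_u.\tag{10}$$
These identities express the absence of channel feedback.

Let $R$ and $F$ be the maps $w\mapsto\eta$ and $z\mapsto\eta$. Both $|R|_2$ and $|F|_2$ are at most $L\sqrt D+o(1)$. Let $T_0$ be the Toeplitz matrix with symbol $-L/(\zeta-p)$. From (3) and $u=\eta-Lx$,
$$U=(I+T_0)F,\qquad I+T_u=(I+T_0)(I+R).\tag{11}$$
The operator norm of $I+T_0$ is at most
$$\mu=\max_{|\zeta|=1}\Big|\frac{\zeta-a}{\zeta-p}\Big|=\frac{1+a}{1+p}\in[a,1+L].$$

*2) The power available for the disturbance.* Given $w$, the covariance of $r$ is $\Sigma_0=(I+T_v)(I+T_v)^\top+cc^\top$, where $c$ is the response to $x(0)$. As $\det(I+T_v)=1$, we have $\operatorname{Var}(x(0)\mid r,w)=1/\det\Sigma_0$.

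The state $x(n)$ equals $a^nx(0)$ plus a function of $(r,w)$, and its second moment grows at most linearly. With $\Sigma=\operatorname{Cov}(r)\succeq\Sigma_0$, it follows that
$$\ln\det\Sigma\ge\ln\det\Sigma_0\ge n\ln a^2-o(n),\qquad \operatorname{tr}\Sigma\le n(a^2+\Delta)+o(n).\tag{12}$$
The largest eigenvalue of $\Sigma_0$ is at most $\operatorname{tr}\Sigma$. By interlacing, the others sum to at most $n(1+|T_v|_2^2)$. The arithmetic-geometric mean inequality therefore gives $|T_v|_2^2\ge\alpha-o(1)$. The power constraint gives $|T_v|_2^2+|V|_2^2\le\gamma+o(1)$, so
$$|V|_2^2\le\Delta+o(1).\tag{13}$$

*3) Large margin.* By (10) and (11), $FV=(I+R)T_u$. Hence
$$|T_u|_1\le LZ+L\sqrt D\Big(\frac L{\sqrt{1-p^2}}+\mu L\sqrt D\Big)+o(1).$$
For $0<\beta\le1$, let $Y$ be the Toeplitz matrix whose symbol has modulus one and the phase of $-L/(e^{i\theta}-p)$ on $|\theta|\le\pi\beta$, and vanishes elsewhere. Its operator norm is at most one, and $|Y|_2^2\le\beta$. By Parseval's identity, $\operatorname{tr}(T_0Y^\top)/n\to L\mathcal K_\beta$, where
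$$\mathcal K_\beta=\frac1\pi\int_0^{\pi\beta}\frac{d\theta}{|e^{i\theta}-p|}\ge\frac1\pi\ln\frac\beta\ell.$$
Now use $|T_u|_1\ge\operatorname{tr}(T_uY^\top)/n$ and $|T_u-T_0|_2\le\mu|R|_2$. This gives
$$\mathcal K_\beta\le Z+\mu\sqrt{\beta D}+\frac{L\sqrt D}{\sqrt{1-p^2}}+\mu LD.\tag{14}$$

Suppose $N\ge2$. If $D>1/\ell$, then $Z\ge\sqrt N$. Otherwise take $\beta=\min(1,1/D)\ge\min(1,\Delta)/Z^2$. By (1), the last three terms of (14) are $O(1)$, so $Z\ge\pi^{-1}\ln(N/Z^2)-O(1)$. In either case,
$$Z\ge\pi^{-1}\ln N-O(\ln(2+\ln N)).\tag{15}$$

*4) Small margin.* Suppose $\varepsilon\le1/4$. Let $0\preceq Q\preceq I$ and $0<\vartheta\le1/2$. Apply $\ln\det X\le\operatorname{tr}X-n$ to
$$X=a^{-2}(I-\vartheta Q)^{1/2}\,\Sigma\,(I-\vartheta Q)^{1/2}.$$
Using (12) and $-\ln\det(I-\vartheta Q)\le(\vartheta+\vartheta^2)\operatorname{tr}Q$, we obtain
$$\operatorname{tr}\big(Q(\Sigma-I)\big)\le\frac{n\Delta+o(n)}{\vartheta}+(\alpha+a^2\vartheta)\operatorname{tr}Q.\tag{16}$$

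For $\tau\in[\varepsilon,1]$, put
$$M=I+(\tau^{-2}+\tau^{-1})T_vT_v^\top,\qquad Q=I-M^{-1},\qquad h=\ln\det M\ge\operatorname{tr}Q.$$
Let $W=T_v+T_v^\top+T_vT_v^\top$. By Step 2, $W\preceq\Sigma-I$ and $\operatorname{tr}W\ge n\alpha-o(n)$. The matrix
$$M-W/\tau=(I-T_v/\tau)(I-T_v/\tau)^\top$$
has determinant one, because $T_v$ is strictly triangular. Concavity of $\ln\det$ thus gives
$$\tau h\ge\operatorname{tr}(M^{-1}W)=\operatorname{tr}W-\operatorname{tr}(QW).$$
Insert (16) with $\vartheta=\sqrt{\varepsilon\tau}$. Uniformly in $\tau\in[\varepsilon,1]$,
$$\frac hn\ge\frac{\alpha(1-\delta/\vartheta)}{\tau+\alpha+a^2\vartheta}-o(1)\ge\frac\alpha\tau\Big(1-4\sqrt{\varepsilon/\tau}\Big)-o(1).$$

If $s_i$ are the singular values of $T_v$, then $h\le(1+\tau)\sum_i\ln(1+s_i^2/\tau^2)$. Divide by $1+\tau$, integrate over $[\varepsilon,1]$, and use $\int_0^\infty\ln(1+s^2/\tau^2)\,d\tau=\pi s$. The result is
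$$\pi|T_v|_1\ge\alpha\big(\ln(1/\varepsilon)-9\big)-o(1).$$
On the other hand, (10), (11) and (13) give $|T_v|_1\le\mu LZ+\gamma+o(1)$, and $\gamma\le2\alpha$. Since $\omega-\alpha\le\alpha/(\mu L)\le1$ and $\alpha\ln(1/\varepsilon)\le1$,
$$Z\ge\pi^{-1}\omega\ln(1/\varepsilon)-O(1).\tag{17}$$

It remains to combine the bounds. For fixed $a$ and $p$, (6) shows that the optimal $D$ tends to zero as $\gamma\to\infty$. Then (14) with $\beta=1$ matches (6). For general parameters, (1) shows that $\varepsilon<1$ forces $N<6$. Thus $\Gamma$ exceeds the larger of its two terms by at most $\ln6$, and (8), (9), (15) and (17) complete the proof of the following result.

**Theorem 1.** For fixed $|A|>1$ and $\rho\ge0$,
$$\lim_{\gamma\to\infty}\frac{E_{\rm lin}}{E_{\rm fb}}=\mathcal K(p)^2.$$
Moreover, there is an absolute constant $C_0$ such that, for all $|A|>1$, $\rho\ge0$ and $\gamma>A^2-1$,
$$\left|\sqrt{\frac{E_{\rm lin}}{E_{\rm fb}}}-\frac\Gamma\pi\right|\le C_0\ln(2+\Gamma).$$

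**Remark 1.** The first term of $\Gamma$ is large when the SNR is fixed and the control loop is slow relative to the symbol rate. The second is large when a weakly unstable plant with expensive actuation operates near the stabilization limit.

## IV. Single-Plant Case with Coding-Based Control

Below, $[y]$ is a nearest integer to $y$, and $\{y\}$ is the fractional part of $y$.

### A. Optimal Design at High SNR

Fix a step $d>0$, a guard $b\ge1$ and a slope $k\ge2b$. Put $\lambda=k+2b$. Starting from $c(-1)=0$, the controller computes
$$i(t)=\Big[\frac{x(t)-pc(t-1)}d\Big],\qquad c(t)=pc(t-1)+d\,i(t),\qquad \xi(t)=\frac{x(t)-c(t)}d,$$
and sends $v(t)=\lambda i(t)+k\xi(t)$. Note that $|\xi(t)|\le1/2$. Starting from $\hat c(-1)=0$, the actuator computes
$$\hat\imath(t)=[r(t)/\lambda],\qquad \hat c(t)=p\hat c(t-1)+d\,\hat\imath(t),\qquad \hat x(t)=\hat c(t)+\frac dk\big(r(t)-\lambda\hat\imath(t)\big),$$
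and applies $-L\hat x(t)$. The guard gaps let both ends share the predictor $c(t)$, apart from rare errors.

With $e=\hat\imath-i$,
$$\hat x(t)-x(t)=\frac dkz(t)+d\Big(1-\frac\lambda k\Big)e(t)+d\sum_{j=1}^tp^je(t-j),$$
and $|1-\lambda/k|\le1$. Furthermore, $|e(t)|\le\bar e(t)$, where $\bar e(t)$ counts the integers $j\ge1$ with $|z(t)|\ge b+(j-1)\lambda$. These counts are i.i.d., and the Gaussian tail bound gives
$$\mathsf E\,\bar e\le\mathsf E\,\bar e^2\le\sum_{j\ge1}(2j-1)\Pr\big(|z|\ge(2j-1)b\big)\le e^{-b^2/2}/b.$$
Put $\nu=e^{-b^2/2}/(b\ell)$. Then $\mathsf E\big(\sum_{j=0}^tp^j\bar e(t-j)\big)^2\le\nu+\nu^2$, so
$$\sqrt D\le d/k+d\sqrt{\nu+\nu^2}.\tag{18}$$

For the power, write $v(t)=(\lambda/d)(x(t)-pc(t-1))-2b\xi(t)$. By (3),
$$x(t)-pc(t-1)=w(t-1)+\eta(t-1)+pd\,\xi(t-1).$$
The first term is independent of the other two. Therefore
$$\|v\|\le\frac\lambda d\sqrt{1+(L\sqrt D+d/2)^2}+b.\tag{19}$$

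Fix $\vartheta\in(0,1)$ and take $d=\gamma^{-1/4}$, $b=\ln\gamma$ and $\lambda=(1-\vartheta)\gamma^{1/4}$. For large $\gamma$, (19) meets the power limit. By (18), $\limsup\gamma D\le(1-\vartheta)^{-2}$. Letting $\vartheta\to0$ matches Proposition 1.

**Theorem 2.** For fixed $|A|>1$ and $\rho\ge0$,
$$\lim_{\gamma\to\infty}\frac{E^\star}{E_{\rm fb}}=1.$$
In particular, for every $\rho>0$, we have $J^\star<J_{\rm lin}$ at all sufficiently large $\gamma$.

The second statement follows from Theorem 1, since $\mathcal K(p)>1$ for $p>0$.

**Remark 2.** For $\rho=0$, the static gains of [1] attain $S+E_{\rm fb}=(1-A^2/(1+\gamma))^{-1}$. (Theorem 1 of [1] prints $A$ in place of $A^2$; its derivation gives $A^2$.) Linear control is therefore optimal at every stabilizing SNR if and only if $\rho=0$.

### B. A Code That Stops Errors from Accumulating

The guard in (18) must grow as $p\to1$. For a uniform bound, we use a deterministic code that corrects past errors.

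Let $\Lambda\ge4$ be an absolute constant, fixed below. Let $|\mu_0|\ge\Lambda$ and $|\mu_1|\le2|\mu_0|$. An integer process $n(t)$, with $n(-1)=0$, is observed through
$$o(t)=\mu_0n(t)-\mu_1n(t-1)+\Lambda\{n(t)\varphi_t\}+\psi(t).\tag{20}$$
Here $\psi(t)$ is standard normal and independent of $n(0),\dots,n(t),\psi(0),\dots,\psi(t-1)$. The process $n$ may depend on past noise.

At time $t$, the decoder finds an integer path with least squared residual and outputs its last entry $\hat n(t)$. A minimizer exists because only finitely many paths have residual below any given level.

Suppose this path differs from the true one by offsets $j_s$, with $j_t\ne0$. Let $s_0\ge-1$ be the last time at which the offset is zero. For $s>s_0$, let $d_s$ be the difference between the two noiseless symbols. Switching to the true path after $s_0$ cannot lower the residual, so
$$\prod_{s=s_0+1}^t\exp\big(d_s\psi(s)/2-d_s^2/4\big)\ge1.\tag{21}$$
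For a fixed offset sequence, the conditional mean of the $s$th factor is $e^{-d_s^2/8}$.

For consecutive offsets $(j',j)$, put $y=(\mu_0j-\mu_1j')/\Lambda$. Whatever the true path, $d_s/\Lambda\equiv y+j\varphi_s\pmod1$ and $|d_s|/\Lambda\ge|y|-1$. Hence $e^{-d_s^2/8}\le f_{\varphi_s}(j',j)$, where
$$f_\varphi(j',j)=\exp\Big(-\frac{\Lambda^2}{16}\Big(\operatorname{dist}(y+j\varphi,\mathbb Z)^2+(|y|-1)_+^2\Big)\Big).$$
Apply Markov's inequality to (21) and sum over offset sequences. For $j\ne0$, this gives $\Pr(\hat n(t)-n(t)=j)\le W_t(j)$, where $W_{-1}=0$ and
$$W_t(j)=f_{\varphi_t}(0,j)+\sum_{j'\ne0}W_{t-1}(j')f_{\varphi_t}(j',j).$$

If $\varphi$ is uniform on $[0,1]$ and $j\ne0$, then $y+j\varphi$ is uniform modulo one. Also, $|y|\ge|j-j'\mu_1/\mu_0|$. Thus
$$\int_0^1\sum_{j\ne0}j^2f_\varphi(j',j)\,d\varphi\le\frac{4\sqrt\pi}\Lambda\sum_jj^2e^{-(|j-j'\mu_1/\mu_0|-1)_+^2}=O\Big(\frac{\max(1,j'^2)}\Lambda\Big).$$
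Fix $\Lambda$ so that this is at most $\frac12\max(1,j'^2)$. If $\sum_jj^2W_{t-1}(j)\le1$, then the average of $\sum_jj^2W_t(j)$ over $\varphi_t$ is at most one. We can therefore choose the $\varphi_t$ successively so that the bound always holds.

**Proposition 2.** There is a sequence $\varphi_t$, depending only on $\mu_0$ and $\mu_1$, for which $\mathsf E(\hat n(t)-n(t))^2\le1$ for all $t$ and every process $n$ as in (20).

### C. Designs for Every SNR

We use this code in one of two directions.

*1) From controller to actuator.* Suppose first that $a\le2$ and $\gamma\ge100\Lambda^2$. Put $d=2\Lambda/\sqrt\gamma$ and $n(t)=[x(t)/d]$. The controller sends
$$v(t)=\Lambda\big(n(t)-pn(t-1)+\{n(t)\varphi_t\}\big),$$
and the actuator uses $\hat x=d\hat n$. Proposition 2 gives $\sqrt D\le3d/2$, that is, $D\le9\Lambda^2/\gamma$. By (3),
$$\|v\|\le\Lambda\big((1+L\sqrt D)/d+2\big)\le\Lambda(1/d+5)\le\sqrt\gamma.$$

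Now consider any system with $N\ge N_0:=6(100\Lambda^2+1)$. Sample it with $m=\lceil100\Lambda^2/\gamma\rceil$. By (1), $m\alpha\le1$, so $a'\le2$ and $\kappa\le4m$. The design above applies to the sampled system. If $m>1$, then $m\Delta\le200\Lambda^2$. Hence (4) gives $\Delta D=O(1)$.

*2) From actuator to controller.* Suppose first that $\alpha\le1$ and $\Delta\le2\alpha^2$. Here the actuator writes its estimate into the motion of the plant. Put
$$d=\alpha^{-1/2},\qquad c_1=4(1+\Lambda)^2,\qquad g^2=\frac{\alpha(1+c_1)}\Delta,\qquad K=\frac\alpha{a^2g}.$$
Starting from $y(0)=0$, the actuator computes
$$\begin{aligned}s(t)&=y(t)+gr(t),\qquad n(t)=[s(t)/d],\qquad h(t)=\Lambda\{n(t)\varphi_t\},\\ y(t+1)&=as(t)-Ld\,n(t)+h(t),\\ u(t)&=-(\Lambda+Ld)n(t)+a\Lambda n(t-1)+h(t).\end{aligned}$$
The controller observes $x(t+1)-ax(t)=u(t)+w(t)$. This has the form (20), with $\mu_0=-(\Lambda+Ld)$ and $\mu_1=-a\Lambda$. With $\hat n(-1)=0$, it sends
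$$v(t)=K\big(x(t)-(pd-\Lambda)\hat n(t-1)\big).$$

Define $e(t)=x(t)-y(t)+\Lambda n(t-1)$. Substitution gives
$$e(t+1)=a\big(e(t)-gr(t)\big)+w(t),\qquad v(t)=K\big(e(t)+\xi(t)\big),$$
where $\xi(0)=0$ and
$$\xi(t+1)=(pd-\Lambda)\big(n(t)-\hat n(t)\big)+a\big(s(t)-dn(t)\big)+h(t).$$
Proposition 2 and $d\ge1$ imply $\alpha\,\mathsf E\,\xi(t)^2\le c_1$. With $Y=\alpha/(a^2g^2)$, completing the square gives
$$\mathsf E\,v(t)^2+Y\,\mathsf E\big[e(t+1)^2-e(t)^2\big]=\alpha+Y\big(1+\alpha\,\mathsf E\,\xi(t)^2\big)\le\gamma.$$
Summing over $t$ verifies the power constraint.

For the cost, substitution gives
$$\eta(t)=L\big(e(t)-gr(t)\big)+L\big(s(t)-dn(t)\big)-\Lambda\big(n(t)-pn(t-1)\big)+h(t).\tag{22}$$
Since $\gamma\le3\alpha$, we have $\|r\|\le2$ and $\|e\|\le\sqrt\gamma/K+\|\xi\|=O(\Delta^{-1/2})$. Both $g$ and $d$ are also $O(\Delta^{-1/2})$. The first two terms of (22) therefore have norm $O(L/\sqrt\Delta)$.

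The actuator's recursion gives $|n(t)-pn(t-1)|\le g|r(t)|/d+2+\Lambda$. The last two terms of (22) thus have norm $O(g/d+1)$. This is $O(\alpha/\sqrt\Delta)$, because $\Delta\le2\alpha^2$. As $\alpha\le2L$, we conclude that $\Delta D=O(1)$.

Now consider any system with $\varepsilon\le1/2$, and sample it with $m=m(\delta/2)$. By (5),
$$\alpha'\le1,\qquad m\Delta/2\le\Delta'\le2\alpha'^2,\qquad \kappa\le2m,\qquad \kappa\Delta\le1.$$
The design applies to the sampled system, and (4) again gives $\Delta D=O(1)$.

*3) Remaining systems.* If $N<N_0$ and $\varepsilon>1/2$, then $\Gamma\le\ln(2N_0)$. Theorem 1 supplies a linear policy with $\Delta D=O(1)$. The three cases cover all parameters.

**Theorem 3.** There is an absolute constant $C_1$ such that, for all $|A|>1$, $\rho\ge0$ and $\gamma>A^2-1$,
$$E_{\rm fb}\le E^\star\le C_1E_{\rm fb}.$$

**Remark 3.** By Theorems 1 and 3, $E_{\rm lin}/E^\star$ lies between two absolute multiples of $1+\Gamma^2$. The gap can also appear in total cost. If $\delta\le1$, then $S\le\Theta/\alpha\le E_{\rm fb}$, so $J^\star\le(1+C_1)E_{\rm fb}$. Let $\alpha,\delta\to0$, with $\rho$ large enough that $\omega\ge1/2$. Then $J_{\rm lin}/J^\star\to\infty$.

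## V. Multi-Plant Case: Power Allocation

As in [1], let one controller serve several independent plants through independent channels with gains $H_i$. The total power is at most $\gamma_0\sigma_z^2$, and the cost is the long-term average of the sum of the stage costs. Plant $i$ has its own $|A_i|>1$ and $\rho_i\ge0$. Assume
$$\Delta_0=\gamma_0-\sum_i\alpha_i/H_i^2>0.$$

The square completion in Section II-C applies to the sum cost. Pass to a subsequence of horizons along which every average distortion $D_i$ and received SNR $\gamma_i$ converges. The entropy argument does not depend on what else the controller observes, so $D_i\ge1/\Delta_i$, where $\Delta_i=\gamma_i-\alpha_i$.

The excess cost is therefore at least $\sum_i\Theta_i/\Delta_i$, with $\sum_i\Delta_i/H_i^2\le\Delta_0$. By the Cauchy–Schwarz inequality, this is minimized by
$$\Delta_i=\Delta_0\,\frac{H_i\sqrt{\Theta_i}}{\sum_j\sqrt{\Theta_j}/H_j}.$$
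Applying Theorems 2 and 3 to each plant with this allocation gives the following result.

**Theorem 4.** For any number of plants, the optimal sum cost satisfies
$$1\le\frac{\Delta_0\big(J^\star-\sum_iS_i\big)}{\big(\sum_i\sqrt{\Theta_i}/H_i\big)^2}\le C_1.$$
For fixed plants, weights and gains, the ratio tends to one as $\gamma_0\to\infty$.

## VI. Numerical Results

The values below are evaluations of the proved bounds. By Theorems 1 and 2, $\mathcal K(p)^2$ is the factor by which linear control needs more power to reach a given small excess cost.

| Closed-loop pole $p$ | 0.5 | 0.9 | 0.99 | 0.999 | 0.9999 |
|---|---|---|---|---|---|
| High-SNR loss of linear control (dB) | 0.6 | 3.2 | 6.6 | 9.1 | 11.1 |

For a finite-SNR example, take $\gamma=10^4$, $p=0.9999$ and any $1<a<1/p$. With the 4 μs symbols considered in [1], this pole corresponds to a closed-loop time constant of 40 ms.

For a linear policy with $D\le1$, (14) with $\beta=1$ gives $3.593\le Z+1.015\sqrt D$. Hence $E_{\rm lin}\ge12.6\,E_{\rm fb}$.

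For the staircase policy, take $d=0.8$, $b=6.5$ and $k=56$. Then (18) gives $D\le2.3\times10^{-4}$, and (19) gives $\|v\|\le99.5<\sqrt\gamma$. Hence $E^\star\le2.3\,E_{\rm fb}$. This policy has less than one fifth of the excess cost of every linear policy, with no added latency.

## VII. Concluding Remarks

For a scalar unstable plant on a Gaussian channel without channel feedback, any positive price on actuation makes linear control suboptimal at high enough SNR. A symbol-by-symbol nonlinear policy then asymptotically recovers the full benefit of feedback. At every stabilizing SNR, coding recovers it within a universal factor, whereas the loss of linear control is unbounded over the parameter range.

We have not found the exact optimal policy at finite SNR for $\rho>0$, and the constant that our proof gives in Theorem 3 is large. It remains open whether linear control is exactly optimal for small positive $\rho$ at a fixed SNR. Vector plants and fast-fading channels are also outside the present results.
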